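# Correlation Inequalities and Multivariate Total Positivity: The Four Functions Theorem without Induction

Claude

*Autonomous unpublished manuscript*

Let $\mathscr X$ be a finite product of totally ordered spaces carrying a product of $\sigma$-finite measures. The four functions theorem asserts that nonnegative measurable functions with $f_1(\mathbf x)f_2(\mathbf y)\le f_3(\mathbf x\vee\mathbf y)f_4(\mathbf x\wedge\mathbf y)$ for all $\mathbf x,\mathbf y$ satisfy $\int f_1\int f_2\le\int f_3\int f_4$. We prove it with no induction, no one-dimensional case and no auxiliary numerical inequality. The best constant $K$ on the discrete cube is trivially finite, and a known product of two instances of the hypothesis shows that $\sqrt K$ serves on every $\mathscr X$. Hence $K\le 1$. The same argument proves the discrete four functions inequality of Halikias, Klartag and Slomka for translation equivariant operations on any abelian group, without their monotonicity or exclusion hypothesis.

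## 1. INTRODUCTION AND OVERVIEW

Many correlation inequalities pass from a comparison of functions at pairs of points to a comparison of their integrals. A central example is the four functions theorem of Ahlswede and Daykin [1]. Karlin and Rinott [10, Theorem 2.1] proved it on products of totally ordered measure spaces. They based on it their treatment of functions that are *multivariate totally positive of order* 2 (MTP$_2$), that is, nonnegative functions with

$$f(\mathbf x)f(\mathbf y)\le f(\mathbf x\vee\mathbf y)f(\mathbf x\wedge\mathbf y).\tag{1.1}$$

The shortest earlier proofs known to us are those of [10] and, for the cube, the textbook form of the original argument (Alon and Spencer [2, Chap. 6]). They rest on a lemma about four nonnegative numbers:

$$ab\le cd\quad\text{and}\quad a,b\le d\qquad\text{imply}\qquad a+b\le c+d.\tag{1.2}$$

The lemma settles dimension one and shows that the hypothesis survives the integration of one coordinate. An induction on the dimension then finishes the proof. Halikias, Klartag and Slomka [8] also use a form of (1.2) together with induction. Gozlan, Roberto, Samson and Tetali [7] replace (1.2) by a coupling and entropy duality, and keep the induction.

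The proof given here needs neither (1.2) nor the induction. If $K$ is the best constant in the inequality on $\{0,1\}^n$, we show that the inequality holds on every $n$-fold product with constant $\sqrt K$. The cube is one such product, so

$$K\le\sqrt K<\infty,\tag{1.3}$$

and the theorem follows.

The closest earlier work is that of Christofides [4, proof of Theorem 2.2], where the computation (2.5) below appears. He combines it with the four functions theorem to obtain a refinement for complementary pairs of sets, and remarks that he therefore does not obtain a new proof of that theorem. For such refinements see also Lovász and Saks [13] and Reuter [15]. The computation occurs for more general operations in [8, Eq. (5)] and in Liu [12, Lemma 2.7]. Our contribution is to observe that the trivial bound $K\le4^n$ can take the place of the theorem in this argument, which then proves the theorem itself.

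The general devices are also familiar. Symmetrizing two copies of a space is the method of duplicate variables. Gandolfi [6] iterates a similar "folding" of a measure to prove the FKG inequality through random cluster representations. Making a best constant bound itself is in the spirit of the tensor power trick and of Ball's convolution argument for Brascamp–Lieb constants (see [3]). No result from these sources is assumed.

The paper is arranged as follows. Section 2 contains the whole proof. Section 3 recalls how the basic MTP$_2$ inequalities follow. Section 4, which is independent of the others, applies the argument to abelian groups.

## 2. THE FOUR FUNCTIONS THEOREM

Let $\mathscr X=\mathscr X_1\times\cdots\times\mathscr X_n$, where each $\mathscr X_i$ is totally ordered and carries a $\sigma$-finite measure $\sigma_i$. Integrals are taken with respect to $\sigma=\sigma_1\times\cdots\times\sigma_n$. They may be infinite, and $0\cdot\infty=0$. The operations $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.

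DEFINITION 2.1. A quadruple of measurable functions $f_1,f_2,f_3,f_4:\mathscr X\to[0,\infty)$ is *admissible* if

$$f_1(\mathbf x)f_2(\mathbf y)\le f_3(\mathbf x\vee\mathbf y)f_4(\mathbf x\wedge\mathbf y)\qquad\text{for all }\mathbf x,\mathbf y\in\mathscr X.\tag{2.1}$$

THEOREM 2.1 (Ahlswede and Daykin [1], Karlin and Rinott [10]). *Every admissible quadruple satisfies*

$$\int f_1\int f_2\le\int f_3\int f_4.\tag{2.2}$$

*Proof.* Let $Q=\{0,1\}^n$, and let $K$ be the smallest constant such that

$$\sum_Q g_1\sum_Q g_2\le K\sum_Q g_3\sum_Q g_4\tag{2.3}$$

for all admissible quadruples on $Q$. Each of the $4^n$ products $g_1(s)g_2(t)$ is at most $\sum g_3\sum g_4$, so $K$ exists and $K\le4^n$. It suffices to prove, for every $\mathscr X$ and every admissible quadruple, that

$$\int f_1\int f_2\le\sqrt K\int f_3\int f_4.\tag{2.4}$$

Indeed, the case $\mathscr X=Q$ with counting measure then gives $K\le\sqrt K$, whence $K\le1$.

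Fix $\mathbf x,\mathbf y\in\mathscr X$. For $s\in Q$ let $s'=(1-s_1,\dots,1-s_n)$, and let $\mathbf z_s$ have $i$th coordinate $\min(x_i,y_i)$ if $s_i=0$ and $\max(x_i,y_i)$ if $s_i=1$. The map $s\mapsto\mathbf z_s$ preserves $\vee$ and $\wedge$, while $s\mapsto s'$ interchanges them. Put

$$F(s)=f_1(\mathbf z_s)f_2(\mathbf z_{s'}),\qquad G(s)=f_3(\mathbf z_s)f_4(\mathbf z_{s'}).$$

Applying (2.1) to each bracket, we have

$$\begin{aligned}
F(s)F(t')&=\big[f_1(\mathbf z_s)f_2(\mathbf z_t)\big]\,\big[f_1(\mathbf z_{t'})f_2(\mathbf z_{s'})\big]\\
&\le\big[f_3(\mathbf z_{s\vee t})f_4(\mathbf z_{s\wedge t})\big]\,\big[f_3(\mathbf z_{(s\wedge t)'})f_4(\mathbf z_{(s\vee t)'})\big]\\
&=G(s\vee t)\,G\big((s\wedge t)'\big).
\end{aligned}\tag{2.5}$$

Thus the four functions $F(s),F(s'),G(s),G(s')$ of $s$ are admissible on $Q$. By (2.3), $(\sum F)^2\le K(\sum G)^2$, that is,

$$\sum_{s\in Q}f_1(\mathbf z_s)f_2(\mathbf z_{s'})\le\sqrt K\sum_{s\in Q}f_3(\mathbf z_s)f_4(\mathbf z_{s'}).\tag{2.6}$$

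Counted with multiplicity, the pairs $(\mathbf z_s,\mathbf z_{s'})$ are the $2^n$ pairs obtained from $(\mathbf x,\mathbf y)$ by exchanging $x_i$ with $y_i$ for all $i$ in a subset of $\{1,\dots,n\}$. Each of these $2^n$ exchange maps preserves $\sigma\times\sigma$. Integrating (2.6) over $(\mathbf x,\mathbf y)$ therefore gives $2^n$ times (2.4). ∎

*Remark* 2.1. The only facts about $K$ that enter are its definition and its finiteness. The only measure theory is Tonelli's theorem. Once the sums in (2.6) are indexed by the exchange maps they are evidently measurable, so no compatibility between the orders and the $\sigma$-fields is required. Zeros, atoms and ties $x_i=y_i$ need no separate treatment.

*Remark* 2.2. The proof in [10] also symmetrizes, and it also multiplies two instances of (2.1), in order to verify $ab\le cd$ in (1.2). Here these two operations are performed once, in all coordinates together. The remaining parts of that proof are the lemma (1.2), the case $n=1$, the passage to marginals and the induction. All four are replaced by (1.3).

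## 3. CONSEQUENCES FOR MTP$_2$ FUNCTIONS

The following deductions are standard (cf. [10, Sects. 2 and 3]). We include them to show that the closure under marginals, an intermediate step in [10], is recovered as a corollary.

COROLLARY 3.1. *Let $\mathscr X$ and $\mathscr Y$ be products as in Section 2, and let $f_1,\dots,f_4$ be admissible on $\mathscr X\times\mathscr Y$. Then the marginals $\varphi_j(\mathbf x)=\int_{\mathscr Y}f_j(\mathbf x,\mathbf u)\,d\mathbf u$ satisfy* (2.1) *on $\mathscr X$.*

*Proof.* Apply Theorem 2.1 on $\mathscr Y$ to $f_1(\mathbf x,\cdot)$, $f_2(\mathbf y,\cdot)$, $f_3(\mathbf x\vee\mathbf y,\cdot)$, $f_4(\mathbf x\wedge\mathbf y,\cdot)$. ∎

In particular, marginals of MTP$_2$ functions satisfy (1.1). Since (1.1) is preserved by products, the composition $\int f(\mathbf x,\mathbf u)g(\mathbf u,\mathbf w)\,d\mathbf u$ of two MTP$_2$ kernels satisfies it as well.

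COROLLARY 3.2 (Fortuin, Kasteleyn and Ginibre [5], Holley [9], Preston [14]). *Let $\varphi$ and $\psi$ be bounded, measurable and increasing on $\mathscr X$.*

(i) *If $f$ and $g$ are probability densities with $f(\mathbf x)g(\mathbf y)\le g(\mathbf x\vee\mathbf y)f(\mathbf x\wedge\mathbf y)$ for all $\mathbf x,\mathbf y$, then $\int\varphi f\le\int\varphi g$.*

(ii) *If $f$ is an* MTP$_2$ *probability density, then $\int\varphi f\int\psi f\le\int\varphi\psi f$.*

*Proof.* After adding constants we may take $\varphi,\psi\ge0$. The quadruple $(\varphi f,\,g,\,\varphi g,\,f)$ is then admissible in case (i), and $(\varphi f,\,\psi f,\,\varphi\psi f,\,f)$ is admissible in case (ii). ∎

## 4. TRANSLATION EQUIVARIANT OPERATIONS

Halikias, Klartag and Slomka [8, Theorems 1.3 and 1.5] proved the next inequality for finitely generated groups, assuming in addition that $T$ has a monotonicity or exclusion property. The argument of Section 2 needs no such assumption. We know of no earlier statement in this generality.

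THEOREM 4.1. *Let $\Gamma$ be an abelian group, and let $T:\Gamma\times\Gamma\to\Gamma$ satisfy $T(x+w,y+w)=T(x,y)+w$ for all $x,y,w$. Put $U(x,y)=x+y-T(x,y)$. If $f_1,\dots,f_4:\Gamma\to[0,\infty)$ satisfy*

$$f_1(x)f_2(y)\le f_3(T(x,y))\,f_4(U(x,y))\qquad\text{for all }x,y\in\Gamma,\tag{4.1}$$

*then $\sum f_1\sum f_2\le\sum f_3\sum f_4$.*

*Proof.* If $f_3$ or $f_4$ vanishes identically, so does $f_1$ or $f_2$. We may therefore assume that $f_3$ and $f_4$ are summable, the claim being trivial otherwise. Truncating $f_1$ and $f_2$ preserves (4.1), so we may also assume that they vanish outside a finite set $E$. Let $K$ be the smallest constant such that $\sum f_1\sum f_2\le K\sum f_3\sum f_4$ for all quadruples of this kind, with $E$ fixed. As before, $K\le|E|^2$.

Fix $z\in\Gamma$ and put $F(x)=f_1(x)f_2(z-x)$ and $G(x)=f_3(x)f_4(z-x)$. Abbreviate $T=T(x,y)$ and $U=U(x,y)$. The pair $(z-y,z-x)$ is the translate of $(x,y)$ by $z-x-y$, so the two operations take the values $z-U$ and $z-T$ there. Hence

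$$\begin{aligned}
F(x)F(z-y)&=\big[f_1(x)f_2(y)\big]\big[f_1(z-y)f_2(z-x)\big]\\
&\le f_3(T)f_4(U)\,f_3(z-U)f_4(z-T)=G(T)\,G(z-U).
\end{aligned}$$

Thus $F$, $F(z-\cdot)$, $G$, $G(z-\cdot)$ satisfy (4.1). The first two vanish outside $E$ and the last two are summable, so $\sum F\le\sqrt K\sum G$. Summing over $z$ yields $\sum f_1\sum f_2\le\sqrt K\sum f_3\sum f_4$. Consequently $K\le\sqrt K$, and $K\le1$. ∎

EXAMPLE 4.1. For $\Gamma=\mathbb Z^n$ and $T(x,y)=x\vee y$ we recover Theorem 2.1 for counting measure. For $\Gamma=\mathbb Z$ and $T(x,y)=\lfloor(x+y)/2\rfloor$ we obtain the discrete Prékopa–Leindler inequality of Klartag and Lehec [11].

## REFERENCES

[1] AHLSWEDE, R., AND DAYKIN, D. E. (1978). An inequality for the weights of two families of sets, their unions and intersections. *Z. Wahrsch. Verw. Gebiete* **43** 183–185.

[2] ALON, N., AND SPENCER, J. H. (2016). *The Probabilistic Method*, 4th ed. Wiley, Hoboken, N.J.

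[3] BENNETT, J., BEZ, N., BUSCHENHENKE, S., COWLING, M. G., AND FLOCK, T. C. (2020). On the nonlinear Brascamp–Lieb inequality. *Duke Math. J.* **169** 3291–3338.

[4] CHRISTOFIDES, D. (2009). A $q$-analogue of the four functions theorem. arXiv:0909.5137.

[5] FORTUIN, C. M., KASTELEYN, P. W., AND GINIBRE, J. (1971). Correlation inequalities on some partially ordered sets. *Comm. Math. Phys.* **22** 89–103.

[6] GANDOLFI, A. (2018). FKG (and other inequalities) via (generalized) FK representation (and iterated folding). arXiv:1801.00621.

[7] GOZLAN, N., ROBERTO, C., SAMSON, P.-M., AND TETALI, P. (2019). Transport proofs of some discrete variants of the Prékopa–Leindler inequality. arXiv:1905.04038.

[8] HALIKIAS, D., KLARTAG, B., AND SLOMKA, B. A. (2021). Discrete variants of Brunn–Minkowski type inequalities. *Ann. Fac. Sci. Toulouse Math.* **30** 267–279.

[9] HOLLEY, R. (1974). Remarks on the FKG inequalities. *Comm. Math. Phys.* **36** 227–231.

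[10] KARLIN, S., AND RINOTT, Y. (1980). Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. *J. Multivariate Anal.* **10** 467–498.

[11] KLARTAG, B., AND LEHEC, J. (2019). Poisson processes and a log-concave Bernstein theorem. *Studia Math.* **247** 85–107.

[12] LIU, J. Convexity and Schur positivity. arXiv:2612.49094.

[13] LOVÁSZ, L., AND SAKS, M. (2003). Discrete localization and correlation inequalities for set functions. Tech. Report MSR-TR-2003-07, Microsoft Research.

[14] PRESTON, C. J. (1974). A generalization of the FKG inequalities. *Comm. Math. Phys.* **36** 233–241.

[15] REUTER, K. (1987). Note on the Ahlswede–Daykin inequality. *Discrete Math.* **65** 209–212.
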